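\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\sc On the universality of the eigenvalue statistics of the product
$B^{-1}X$ of heavy-tailed random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

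\begin{document}
\maketitle

\begin{abstract}
Let $B$ and $X$ be independent $m\times m$ matrices with i.i.d.\ complex
entries, whose density is bounded, even, and asymptotic to a multiple of
$|\xi|^{-2-\alpha}$, where $0<\alpha<2$. The variance is thus infinite. We prove
that, as $m\to\infty$, the eigenvalues of $Z=B^{-1}X$ fill the plane with density
$\frac{\alpha}{2\pi}|\lambda|^{\alpha-2}(1+|\lambda|^\alpha)^{-2}$, and that around
every point $\lambda\neq0$ they converge, after rescaling, to the Ginibre point
process. The tail index therefore changes the global law but not the local one.
The eigenvectors of these eigenvalues are delocalized. For real entries with a
bounded even density asymptotic to a multiple of $|\xi|^{-1-\alpha}$, where
$\frac12<\alpha<2$, we prove that the local statistics around every real
$\lambda\neq0$ are those of the real Gaussian ensemble. The main tool is the
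concavity of the expected logarithm of a determinant in the distribution of its
rows.
\end{abstract}

\noindent AMS {\em subject classifications}: 60B20, 15A22, 60E07

\section{Introduction}

This paper asks which features of the spectrum of $B^{-1}X$ stay universal when
the entries of $B$ and $X$ have no variance.

The case of $1\times1$ matrices is already instructive. Let $x$ and $y$ be
independent complex variables with the isotropic stable law,
\begin{equation}\label{stable}
\E\, e^{i\re (xt)}=e^{-|t|^\alpha},\qquad t\in\C,\quad 0<\alpha\le2,
\end{equation}
and let $z=x/y$. Since $x-\lambda y$ has the law of
$(1+|\lambda|^\alpha)^{1/\alpha}y$, we have
$\E\log|z-\lambda|=\alpha^{-1}\log(1+|\lambda|^\alpha)$. Taking the Laplacian in
$\lambda$ gives the density of $z$:
\begin{equation}\label{rho}
\rho(\lambda)=\frac{\alpha}{2\pi}\,
\frac{|\lambda|^{\alpha-2}}{(1+|\lambda|^\alpha)^2}\,.
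\end{equation}
In the Gaussian case $\alpha=2$ this is the uniform law on the Riemann sphere.
For $\alpha<2$ the mass moves towards the two poles. So the ratio forgets the
common scale of $x$ and $y$, but remembers their tail.

For matrices, Feinberg \cite{Fei} showed that $Z=B^{-1}X$ has one and the same law
in all ensembles whose density is a function of $\tr(BB^*+XX^*)$. He also
recalled Girko's formula \cite{Gir} for a single component of the solution of a
linear system with stable coefficients, extended its Gaussian case, and asked
about other ensembles. When $X$ is square, the eigenvalues under Feinberg's law
form the spherical ensemble, which is exactly solvable and looks locally like the
Ginibre ensemble \cite{Kri,FM}. Its global density persists for centered i.i.d.\
entries of finite variance \cite{Bor}. Chafa\"\i, Garc\'\i a-Zelada and Xu
\cite{CGX} proved local universality for complex entries with a bounded density,
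all moments finite, and four Gaussian moments. At the origin, Vianna \cite{Via}
reduced the matching to two moments, under bounded-density and finite-moment
assumptions.

For a single matrix of infinite variance, the global non-Hermitian law was found
in \cite{BCC}. Local universality was proved in certain energy ranges for
symmetric matrices \cite{ALY}, and for the least singular value in \cite{Lou}.
None of these works covers the spectrum of a ratio of heavy-tailed matrices.

We show that, for complex entries with a bounded even density and an isotropic
power tail of any index $\alpha\in(0,2)$, the eigenvalues of $Z$ have the limiting
density (\ref{rho}), while their statistics on the scale of the spacing, around
every $\lambda\ne0$, are the Gaussian ones. For the corresponding real entries we
prove the local statement at real $\lambda\neq0$ when $\alpha>\frac12$.

We proceed by solving all but $n$ of the equations $(X-\lambda B)v=0$ and
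restricting the last $n$ to the solution space. This reduction comes from
\cite{TV,NV}, where it is applied to one fixed matrix with light tails. Here we
must follow the solution space as $\lambda$ varies, and the restricted rows obey
no Gaussian central limit theorem. One concavity inequality, Lemma~\ref{concave},
deals with both difficulties. It shows that the $\ell_\alpha$ norm is almost
Euclidean on the solution space (Section~3), so that each restricted row is
almost a scalar multiple of a Gaussian row. It also bounds the total motion of
the solution space, and the first derivative alone turns out to exhaust this
bound (Section~4). The motion is therefore almost linear, which identifies the
limit (Section~5).

\section{The universal local statistics of the eigenvalues of $B^{-1}X$}

Let $\F$ be $\R$ or $\C$, let $d=\dim_\R\F$, and fix $0<\alpha<2$. We call a
probability density $f$ on $\F$ {\em admissible} if
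\begin{equation}\label{adm}
f\ \hbox{is bounded},\qquad f(-\xi)=f(\xi),\qquad
\lim_{|\xi|\to\infty}|\xi|^{d+\alpha}f(\xi)\in(0,\infty).
\end{equation}
The isotropic stable density on $\F$ is admissible, continuous and positive
\cite{BG}. Let $B$ and $X$ be independent $m\times m$ matrices with i.i.d.\
entries of admissible density $f$, and let $\lambda_1,\dots,\lambda_m$ be the
eigenvalues of $Z=B^{-1}X$.

For comparison, let $G_0,G_1$ be independent $n\times n$ standard Gaussian
matrices over $\F$, and put
\begin{equation}\label{Fn}
\mathcal F_n(\zeta)=\frac{\det(G_0+\zeta G_1/\sqrt n)}{\det G_0}\,.
\end{equation}
The zeros of $\mathcal F_n$ form the spherical ensemble dilated by $\sqrt n$.
Convergence of point processes on $\C$ means convergence in law for the vague
topology. Our main result is the following.

\begin{theorem}\label{main}
The zeros of $\mathcal F_n$ converge, as $n\to\infty$, to a point process
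${\rm Gin}_\F$. Let $f$ be admissible, and suppose that either
\begin{itemize}
\item[\rm(C)] $\F=\C$, $0<\alpha<2$ and $\lambda\in\C\setminus\{0\}$, or
\item[\rm(R)] $\F=\R$, $\frac12<\alpha<2$ and $\lambda\in\R\setminus\{0\}$.
\end{itemize}
Then, with $\rho$ given by (\ref{rho}), the point process
\begin{equation}\label{process}
\bigl\{\sqrt{\pi\rho(\lambda)\,m}\;(\lambda_j-\lambda)\ :\ 1\le j\le m\bigr\}
\end{equation}
converges to ${\rm Gin}_\F$ as $m\to\infty$.
\end{theorem}

\begin{remark}
The process ${\rm Gin}_\C$ is the infinite Ginibre process, which is
determinantal with kernel $\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$; see \cite{Kri}
and \cite[Section~3]{CGX}. For $\F=\R$, the scaled correlation functions of the
Gaussian ensemble were computed in \cite{FM}, and agree with those of the real
Ginibre ensemble in the bulk near the real axis. The proof of Theorem~\ref{main}
uses neither description.
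\end{remark}

\begin{remark}
The two ranges of $\alpha$ amount to the single condition $d+2\alpha>2$, which
is used only in (\ref{ui}). The theorem makes no assertion about real matrices at
non-real points or with $\alpha\le\frac12$, nor about the origin, where $\rho$ is
infinite.
\end{remark}

From now on $\lambda$ is fixed as in the theorem, and
$\sigma^2=\pi\rho(\lambda)$. The proof uses $f$ mainly through the following
facts. Part (b) is an asymptotic form of the linearity of regression for stable
laws \cite{Kan}.

\begin{lemma}\label{scalar}
Let $x,b$ be independent with admissible density $f$, and let
$\phi(t)=\E e^{i\re(xt)}$ for $t\in\F$.
\begin{itemize}
\item[\rm(a)] We have $1-\phi(t)\sim c_0|t|^\alpha$ as $t\to0$, with $c_0>0$.
For all $t$, $|1-\phi(t)|\le C|t|^\alpha$ and
$|\phi(t)|\le e^{-c\min(|t|^\alpha,1)}$.
\item[\rm(b)] The variable $a=x-\lambda b$ has an admissible density, and
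$\E[b\,|\,a]=c_\lambda a+\psi(a)$, where $c_\lambda$ is a constant and $\psi$ is
odd, locally bounded, and $o(|a|)$ at infinity.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply dominated convergence to
$1-\phi(t)=|t|^{-d}\int(1-\cos\re w)f(w/t)\,dw$. The two bounds follow, since
$|\phi|$ is bounded away from $1$ outside any neighbourhood of $0$.

(b) The density of $a$ is $\int f(a+\lambda b)f(b)\,db$. It is bounded, even,
continuous and positive. The same integral with the weight $|b|$ is locally
bounded in $a$. Fix a small $\epsilon$ and let $|a|\to\infty$. The region
$|b|\le\epsilon|a|$ contributes $(1+O(\epsilon))f(a)$, and the region
$|a+\lambda b|\le\epsilon|a|$ contributes $(|\lambda|^\alpha+O(\epsilon))f(a)$.
The rest contributes $O_\epsilon(|a|^{-d-2\alpha})$, even with the weight
$1+|b|/|a|$. This gives both assertions, with
$c_\lambda=-\lambda^{-1}|\lambda|^\alpha/(1+|\lambda|^\alpha)$. The function
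$\psi$ is odd because $f$ is even.
\end{proof}

For $u\in\C^m$ we write $|u|_q=(\sum_j|u_j|^q)^{1/q}$, $|u|=|u|_2$ and
$\|u\|_q=m^{-1/q}|u|_q$. The last quantity increases with $q$. Rescaling the
entries changes neither $Z$ nor any kernel, so we take $c_0=1$. If $\xi$ is a row
of $m$ independent entries of density $f$, and $u\in\F^m$, then
\begin{equation}\label{cf}
\E e^{i\re(\xi u)}-e^{-|u|_\alpha^\alpha}\longrightarrow0
\qquad\hbox{as }\max_j|u_j|\to0,\ \hbox{uniformly in } m.
\end{equation}

\section{The solution space of a linear system with heavy-tailed coefficients}

In this section $f$ is any admissible density, $k$ is fixed, and $\xi$ is a row
as in (\ref{cf}). Constants may depend on $f$, $k$, $\lambda$ and the exponents
that occur, but not on $m$ or on the subspace. For a subspace $K\subset\F^m$ put
\[
\kappa(K)=\max_{u\in K\setminus0}\frac{\|u\|_4}{\|u\|_\alpha},\qquad
\omega(K)=\max_{u,v\in K,\ |u|=|v|=1}\frac{|u|_\alpha}{|v|_\alpha}\,.
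\]

\begin{proposition}\label{euclid}
Let $K$ be the kernel of an $(m-k)\times m$ matrix with i.i.d.\ entries of
admissible density. As $m\to\infty$,
\begin{itemize}
\item[\rm(a)] every moment of $\kappa(K)$ stays bounded;
\item[\rm(b)] $\omega(K)\to1$ in probability.
\end{itemize}
\end{proposition}

Two lemmas are needed. The first concerns an arbitrary $k$-dimensional subspace
$K$. Choose $k$ vectors in $\{u\in K:|u|_\alpha\le1\}$ spanning the largest
volume, and let $L$ be the $m\times k$ matrix with these columns. We call $L$ an
{\em adapted basis}, and denote its rows by $L_j$. Maximality gives
$|t_l|\le|Lt|_\alpha$ for each coordinate of $t\in\F^k$. Therefore
\begin{equation}\label{adapted}
c|t|\le|Lt|_\alpha\le C|t|,\qquad \sum_j|L_j|^\alpha\le k.
\end{equation}

\begin{lemma}\label{uniform}
Let $L$ be an adapted basis, $y=\xi L$, and $y'$ an independent copy of $y$.
\begin{itemize}
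\item[\rm(a)] $\PP(|y|>r)\le Cr^{-\alpha}$.
\item[\rm(b)] $\PP(\dist(y,H)\le\epsilon)\le C\epsilon^{\,l}$ for every affine
subspace $H\subset\F^k$ of codimension $l$.
\item[\rm(c)] If $0<q<d+2\alpha$ and $k\ge k_0(q,\alpha)$, then
$\E\,(|y'|/|y-\lambda y'|)^q\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{scalar}(a), $|1-\E e^{i\re(yt)}|\le C|t|^\alpha$. The usual
truncation inequality for characteristic functions gives the claim.

(b) Let $J$ index $k$ rows of $L$ whose determinant is largest in modulus, and
put $h=\sum_{j\in J}|L_jt|$. By Cramer's rule, $|L_jt|\le h$ for all $j$. The
density $f$ is at most a constant times the stable density. Hence the law of $y$
is at most $C$ times the law of the vector $\tilde y$ obtained by making the
$\xi_j$, $j\in J$, stable. By Lemma~\ref{scalar}(a), the arithmetic--geometric
mean inequality and (\ref{adapted}),
\[
|\E e^{i\re(\tilde yt)}|\le
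\exp\Bigl(-c\,h^\alpha-c\,\frac{|Lt|_\alpha^\alpha}{1+h^\alpha}\Bigr)
\le Ce^{-c|t|^{\alpha/2}}.
\]
This is integrable over every subspace. So every orthogonal projection of
$\tilde y$ has a density bounded by $C$, and (b) follows.

(c) Fix $0<\delta<\frac12$. For small $\epsilon$ put $r_0=\epsilon^{\delta-1}$.
Condition on $y'$, write $r=|y'|$, and let $\mathcal B$ be the ball with center
$\lambda y'$ and radius $\epsilon r$. If $r\le r_0$, then
$\PP(y\in\mathcal B)\le C\epsilon^{\delta k}$ by (b).

Let $r>r_0$, and let $\eta>0$ be a small constant. Given the other entries, the
event $y\in\mathcal B$ confines $\xi_j$ to a ball of radius $\epsilon r/|L_j|$.
By (\ref{adm}) and (\ref{adapted}),
\[
\sum_j\PP\bigl(y\in\mathcal B,\ |\xi_jL_j|>\eta r\bigr)
\le C_\eta\,\epsilon^dr^{-\alpha}.
\]
In the remaining case $y$ is the sum of the vectors $\xi_jL_j$ truncated at
$\eta r$. These are symmetric, with total variance at most
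$C(\eta r)^{2-\alpha}$. On $\mathcal B$, some real coordinate of $y$ exceeds $cr$
in modulus. Bennett's inequality bounds the probability that a sum of independent
centered variables, bounded by $w$ and of total variance $v$, exceeds $t$ by
$(ev/wt)^{t/w}$. So this case has probability at most
$C(C_\eta r^{-\alpha})^{c/\eta}$. As $r\ge\epsilon^{-1/2}$, this is at most
$C\epsilon^dr^{-\alpha}$ once $\eta$ is small enough.

Using (a) for $y'$, we obtain
\[
\PP(|y-\lambda y'|\le\epsilon|y'|)\le
C\epsilon^{\delta k}+C\epsilon^{d+2\alpha(1-\delta)}.
\]
Now choose $\delta$ small and then $k$ large.
\end{proof}

For a matrix $M$ with $N\le m$ rows in $\C^m$, let $\vol M=\det(MM^*)^{1/2}$.
Call the law of a row $a\in\C^m$ {\em regular} if
$\sup_{|v|=1}\E\bigl|\log|av|\bigr|<\infty$. If $x,b$ are independent copies of
$\xi$, then $x-\lambda'b$ has a regular law, uniformly for $\lambda'$ in bounded
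subsets of $\C$. To see this, condition on everything except one $x_j$ with
$|v_j|\ge m^{-1/2}$, and use that $f$ is bounded and has a logarithmic moment.
Conditioning on an event of positive probability preserves regularity.

Let $K\subset\C^m$ be a plane with orthonormal basis $U$, and put
$\Pi=y^*y/|y|^2$, where $y=aU$. For two regular laws $\mu,\nu$ define
\begin{equation}\label{energy}
\mathcal E(K)=\sum_{l\ge1}\frac1{2l}\,
\hs{\E_\mu\Pi^{\otimes l}-\E_\nu\Pi^{\otimes l}}^2 .
\end{equation}

\begin{lemma}\label{concave}
Let $\Phi(r)=\E\log\vol M$, where $M$ has $N$ independent rows, $r$ with the
regular law $\nu$ and $N-r$ with the regular law $\mu$. Then $\Phi$ is finite and
concave on $\{0,\dots,N\}$. If $N=m$, then
\begin{equation}\label{second}
2\Phi(r+1)-\Phi(r)-\Phi(r+2)=\E\,\mathcal E(K_r),
\end{equation}
where $K_r$ is the kernel of $r$ rows of law $\nu$ and $m-2-r$ rows of law $\mu$.
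\end{lemma}

\begin{proof}
The volume is the product of the distances from each row $a$ to the span of the
preceding ones. Such a distance lies between $|av|$ and $|a|$, for a unit vector
$v$ independent of $a$. Hence $\log\vol M$ is integrable.

Let $N=m$ and condition on the $m-2$ rows that define $K_r$. Then $\vol M$ is
their volume times $|\det(y;y')|$, where $y,y'$ are the other two rows multiplied
by $U$. We have
\[
\log|\det(y;y')|=\log|y|+\log|y'|+\tfrac12\log(1-\tr\Pi\Pi').
\]
The first two terms cancel in the second difference. The third equals
$-\sum_l(2l)^{-1}\tr(\Pi^{\otimes l}\Pi'^{\otimes l})$, and monotone convergence
gives (\ref{second}). If $N<m$, append $m-N$ independent complex Gaussian rows.
This adds a constant to $\Phi$, and the same computation applies.
\end{proof}

\begin{remark}
The quantity (\ref{energy}) is a logarithmic energy on the projective line. The
counterpart of Lemma~\ref{concave} for $\E|\det M|$ is the Alexandrov--Fenchel
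inequality for zonoids; see \cite{BBLM}. The way we use it next, by noting that a
concave function of bounded slope has small curvature on average, is familiar
from spin glasses \cite{GG}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{euclid}(a)]
Let first $k=1$, and let $v$ span $K$. Fix an integer $l$ and condition on all
but the first $2l+1$ columns of the matrix. The annihilator of the conditioned
columns has dimension $2l$. Pairing an adapted basis of it with the first $2l+1$
columns gives independent vectors $y_1,\dots,y_{2l+1}\in\F^{2l}$, which satisfy
Lemma~\ref{uniform} and $\sum_iv_iy_i=0$.

Suppose that $|v_i|\le\epsilon|v_1|$ for $2\le i\le2l+1$. Either $l$ of
these $2l$ vectors $y_i$ are longer than $\epsilon^{-1/2}$, or $y_1$ is within
$2l\epsilon^{1/2}$ of the span of fewer than $l$ of them. By
Lemma~\ref{uniform}(a,b), this has probability at most $C\epsilon^{\alpha l/4}$.

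Let $v_*$ be the $\lceil m/2\rceil$-th smallest of the $|v_i|$. The coordinates
are exchangeable. So, given $|v_1|>v_*/\epsilon$ with $\epsilon<1$, the next $2l$
moduli are all at most $v_*$ with probability at least $3^{-2l}$, for large $m$.
Hence $\PP(|v_1|>v_*/\epsilon)\le C\epsilon^{\alpha l/4}$ for every $l$. Since
$\|v\|_\alpha\ge2^{-1/\alpha}v_*$, we get
$\E\kappa^q\le C\,\E(|v_1|/v_*)^q\le C$ for every $q\ge4$.

For general $k$, take an adapted basis $L$ of $K$. By the Hahn--Banach theorem
there is a row $\ell$ with $|\ell t|\le|Lt|_4$ for all $t$ and
$|\ell|=\max_{|t|=1}|Lt|_4$. Append $k-1$ new rows $\xi^{(i)}$ to the matrix and
put $y_i=\xi^{(i)}L$. The new kernel $K'$ is spanned by $Lt$, where $t$ is a unit
vector with $y_it=0$ for all $i$. Moreover
\[
|\ell t|=\frac{|\det(\ell;y_1;\dots;y_{k-1})|}{\vol(y_1;\dots;y_{k-1})}
\ge|\ell|\prod_{i}
\frac{\dist(y_i,{\rm span}(\ell,y_1,\dots,y_{i-1}))}{|y_i|}\,.
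\]
By Lemma~\ref{uniform}(a,b), this is at least $c|\ell|$ with conditional
probability at least $\frac12$. On that event $\kappa(K')\ge c\,\kappa(K)$, by
(\ref{adapted}). The case $k=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{euclid}(b)]
We start with a compactness observation. Consider deterministic $k$-dimensional
subspaces $K\subset\F^m$, $m\to\infty$, with orthonormal bases $U$ and with
\begin{equation}\label{bad}
\kappa(K)\le C,\qquad \omega(K)\ge1+c .
\end{equation}
The functions $t\mapsto\sqrt m\,\|Ut\|_\alpha$ lie between $|t|/C$ and $|t|$, and
their powers of exponent $\min(\alpha,1)$ are subadditive. Along a subsequence
they therefore converge locally uniformly to a function $\mathcal N$, which is
not constant on the unit sphere. By (\ref{cf}), $m^{1/2-1/\alpha}\xi U$ converges
in law to a vector $y$ with characteristic function $e^{-\mathcal N(t)^\alpha}$.
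By Fourier inversion, $y$ has a continuous density which is positive at the
origin.

The case $k=1$ is trivial. Let $k=2$. Put $\delta^{-\alpha}=\sqrt{\log m}$, and
let $p$ be the probability that $\max_j|\xi_j|\le\delta m^{1/\alpha}$. By
(\ref{adm}), $p\to0$ and $p=m^{-o(1)}$. Let $\nu$ be the law of $\xi$ conditioned
on this event, and $\mu$ its law conditioned on the complement. Apply
Lemma~\ref{concave} with $N=m$. The difference $\Phi(r+1)-\Phi(r)$ is an average
of $\E_\nu\log|\xi v|-\E_\mu\log|\xi v|$, where $v\in\F^m$ spans the kernel of the
other rows. We may normalize $|v|_\alpha=1$, and then
$\E\bigl|\log|\xi v|\bigr|\le C$ by Lemma~\ref{uniform}(a,b). Hence
$|\Phi(r+1)-\Phi(r)|\le C/p$. Summing (\ref{second}) gives
$\sum_r\E\mathcal E(K_r)\le C/p$.

Among $m-2$ unconditioned rows, the number of rows of type $\nu$ is binomial, and
takes each value with probability at most $C(mp)^{-1/2}$. Thus the kernel $K$ of
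the proposition satisfies
\[
\E\,\mathcal E(K)\le Cp^{-3/2}m^{-1/2}\longrightarrow0 .
\]
If (b) failed, then by (a) we could select, along a subsequence, realizations of
$K$ which satisfy (\ref{bad}) and $\mathcal E(K)\to0$.

Under $\mu$, the vector $m^{1/2-1/\alpha}\xi U$ still converges to $y$, since
$p\to0$. Under $\nu$, the entries of $\xi$ are i.i.d., symmetric and bounded by
$\delta m^{1/\alpha}$, with variance
$\tau^2\asymp(\delta m^{1/\alpha})^{2-\alpha}$. For $\F=\C$ we also have
$\E_\nu\xi_1^2=o(\tau^2)$, by (\ref{adm}). For $|t|=1$,
\[
\tau^{-4}\sum_j\E_\nu|\xi_j(Ut)_j|^4\le C\delta^\alpha m\,|Ut|_4^4
\le C\delta^\alpha\kappa(K)^4\longrightarrow0 .
\]
By Lyapunov's theorem, $\xi U/\tau$ converges under $\nu$ to a standard Gaussian
vector. Since $\mathcal E(K)\to0$, the matrix $\Pi=y^*y/|y|^2$ has the same
moments, hence the same law, as for a Gaussian vector. Consequently
$\E\log|yt|=\E\log|y|+\frac12\E\log(t^*\Pi t)$ is constant on $|t|=1$. But $yt$ is
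a stable variable of scale $\mathcal N(t)$, so
$\E\log|yt|=\log\mathcal N(t)+{\rm const}$. This is a contradiction.

Let $k>2$, and append $k-2$ new rows. The new kernel $K'\subset K$ has
$\omega(K')\to1$ in probability. If (b) failed, we could select realizations of
$K$ which satisfy (\ref{bad}) and for which this convergence holds conditionally
on $K$. In the limit, $\mathcal N$ would be almost surely constant on the unit
sphere of the kernel of $k-2$ independent copies of $y$. The density of $y$ is
positive near the origin, so this random plane has full support. By continuity,
$\mathcal N$ would be constant on the unit sphere of every plane, hence on that
of $\F^k$. This is again a contradiction.
\end{proof}

\begin{corollary}\label{rows}
Let $K$ be as in Proposition~\ref{euclid}, let $U$ be an orthonormal basis of $K$,
and let $\theta=|Ue_1|_\alpha$. Then
\begin{equation}\label{theta}
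\theta\ge m^{1/\alpha-1/2}/\kappa(K),\qquad
|u|_\alpha\le\kappa(K)\,\theta\,|u|\quad\hbox{for all }u\in\C^m .
\end{equation}
For finitely many independent rows $\xi^{(i)}$ as in (\ref{cf}), independent of
$U$, the vectors $\xi^{(i)}U/\theta$ converge jointly in law to independent copies
of $\sqrt s\,g$. Here $g$ is a standard Gaussian row in $\F^k$, and $s$ is an
independent positive $\frac\alpha2$-stable variable whose law does not depend on
$k$.
\end{corollary}

\begin{proof}
The bounds follow from $\|u\|_\alpha\le\|u\|_2\le\|u\|_4$. They show that
$\theta\to\infty$ in probability. By (\ref{cf}) and Proposition~\ref{euclid}(b),
the conditional characteristic function of $\xi U/\theta$ tends in probability to
$e^{-|t|^\alpha}$. This is the characteristic function of $\sqrt s\,g$ when $s$
is suitably scaled.
\end{proof}

\section{The motion of the solution space with the spectral parameter}

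Let $n$ be large and $N=m-n$. Denote the rows of $B$ by $b_i$ and those of
$X-\lambda B$ by $a_i$. Let $M(\zeta)$ consist of the first $N$ rows of
$X-(\lambda+\zeta/\sqrt m)B$, and let $K(\zeta)\subset\C^m$ be its kernel. Write
$M=M(0)$, let $K\subset\F^m$ be the kernel of $M$ over $\F$, and let $U$ be an
orthonormal basis chosen as a function of $K$. By Lemma~\ref{scalar}(b), the
results of Section~3 apply to $K$. With $M^+=M^*(MM^*)^{-1}$, put
\begin{equation}\label{T}
T=\frac1{\sqrt m}\sum_{i=1}^NY_i,\qquad Y_i=(M^+e_i)(b_iU).
\end{equation}

We let $m\to\infty$ first and $n\to\infty$ afterwards. In this section and the
next, $o(1)$ denotes a number $\epsilon_{m,n}$ with
$\lim_n\limsup_m|\epsilon_{m,n}|=0$. A random variable is {\em negligible} if it
exceeds any given $\epsilon>0$ in modulus with probability $o(1)$. The average
over the circle $|\zeta|=R$ is written $\langle\,\cdot\,\rangle_R$.

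\begin{proposition}\label{motion}
Under the assumptions of Theorem~\ref{main}, $\op T$ and $\hs T-\sigma$ are
negligible. For every $R$, with probability $1-o(1)$ there is a holomorphic
$m\times n$ matrix function $W$ on $|\zeta|\le R$ such that $W(0)=0$, $U^*W=0$,
and the columns of $U+W(\zeta)$ form a basis of $K(\zeta)$. Moreover,
\[
\sup_{|\zeta|\le R}\hs{W(\zeta)-\zeta T}\quad\hbox{is negligible.}
\]
\end{proposition}

The proof compares two evaluations of
\[
\mathcal J(R)=\bigl\langle\log\det M(\zeta)M(\zeta)^*\bigr\rangle_R
-\log\det MM^* .
\]
The first is an exact identity.

\begin{lemma}\label{identity}
Almost surely, the spaces $K(\zeta)$, $|\zeta|\le R$, have a holomorphic basis
$U+\zeta T+\Delta(\zeta)$ with $\Delta(0)=0$ and
\begin{equation}\label{jensen}
\mathcal J(R)=\log\det\bigl(1+R^2T^*T+\langle\Delta^*\Delta\rangle_R\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Consider the minors of $M(\zeta)$ on the columns $1,\dots,N$ and $2,\dots,N+1$.
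Their resultant, as polynomials of formal degree $N$, is a polynomial in the
entries. It is nonzero for the bidiagonal pencil with entries $1$ and $\zeta$.
So almost surely $M(\zeta)$ has rank $N$ for all $\zeta$. By the Smith normal
form there is a polynomial matrix $Q(\zeta)$, of constant nonzero determinant,
with
\begin{equation}\label{smith}
M(\zeta)Q(\zeta)=(1_N,\,0).
\end{equation}
The last $n$ columns $P(\zeta)$ of $Q(\zeta)$ form a basis of $K(\zeta)$. The
upper left block of $(Q^*Q)^{-1}$ is $M(\zeta)M(\zeta)^*$. Jacobi's identity for
complementary minors gives $\det P^*P=|\det Q|^2\det M(\zeta)M(\zeta)^*$.

We use the matrix Fej\'er--Riesz theorem \cite{DR}. It states that a matrix
trigonometric polynomial which is positive definite on a circle equals $H^*H$
there, where $H$ is a matrix polynomial invertible on the closed disc, unique up
to a constant unitary factor. Apply it to $P^*P$ on $|\zeta|=R$. Put
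$V=PH^{-1}C_0$, with the constant matrix $C_0$ chosen so that $V(0)=U$. On the
circle, $V^*V=C_0^*C_0$ is constant. The function
$\log\det V^*V-\log\det M(\zeta)M(\zeta)^*$ is harmonic on the disc. Hence
\[
\mathcal J(R)=\log\det C_0^*C_0=\log\det\langle V^*V\rangle_R .
\]
Differentiating $M(\zeta)V(\zeta)=0$ gives $(1-UU^*)V'(0)=M^+MV'(0)=T$. Put
$\Delta=V-U-\zeta T$. Its linear coefficient is $UU^*V'(0)$, and $T^*U=0$. So
(\ref{jensen}) follows from Parseval's identity.
\end{proof}

Next we describe the terms of (\ref{T}). They are exchangeable and of rank one.
Write $Y_i=\eta_iw_iu_i$, where $\eta_i=\hs{Y_i}$, $w_i$ is a unit column and
$u_i$ is a unit row. Let $U'$ be an orthonormal basis of the kernel $K'$ of
$a_2,\dots,a_N$, and put
\[
\tilde a=a_1U',\qquad \tilde b=b_1U',\qquad \chi=|\tilde b|/|\tilde a| .
\]
The vector $M^+e_1$ is the shortest $v\in K'$ with $a_1v=1$, so its length is
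$1/|\tilde a|$. Hence $\eta_1=|\tilde b^\perp|/|\tilde a|\le\chi$, where
$\tilde b^\perp$ is the component of $\tilde b$ orthogonal to $\tilde a$.

By (\ref{adapted}), the change from $U'$ to an adapted basis of $K'$ has
condition number at most $C\kappa(K')$. Choose $2<q<d+2\alpha$. By
Lemma~\ref{uniform}(c) and Proposition~\ref{euclid}(a), for every large fixed $n$,
\begin{equation}\label{ui}
\limsup_{m\to\infty}\E\chi^q<\infty .
\end{equation}

\begin{lemma}\label{tworows}
The numbers $|w_1^*w_2|$ and $|u_1u_2^*|$ are negligible. With
$\eta_i'=\eta_i\mathbf 1\{\eta_i\le1/|\lambda|\}$,
\[
\E\eta_1^2=\sigma^2+o(1),\qquad \E(\eta_1-\eta_1')^2=o(1),\qquad
\E(\eta_1'\eta_2')^2=\sigma^4+o(1).
\]
\end{lemma}

\begin{proof}
Restrict the first two rows of $X$ and of $B$ to the kernel of $a_3,\dots,a_N$,
which has dimension $n+2$. The quantities $\eta_1,\eta_2,|w_1^*w_2|,|u_1u_2^*|$
are almost everywhere continuous functions of these four restrictions, and are
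unchanged by a common scaling. By Corollary~\ref{rows}, in the limit $m\to\infty$
we may replace the restrictions by independent vectors $\sqrt{s_i}\,g_i$ and
$\sqrt{s_i'}\,g_i'$. Put $\Sigma_i=s_i+|\lambda|^2s_i'$ and
\[
\gamma_i=\frac{\sqrt{s_i}\,g_i-\lambda\sqrt{s_i'}\,g_i'}{\sqrt{\Sigma_i}},\qquad
\gamma_i'=\frac{\bar\lambda\sqrt{s_i'}\,g_i+\sqrt{s_i}\,g_i'}{\sqrt{\Sigma_i}},
\qquad D_i=\frac{\sqrt{s_is_i'}}{\Sigma_i}\le\frac1{2|\lambda|}.
\]
The $\gamma_i,\gamma_i'$ are independent standard Gaussian rows, independent of
the scales. The row $a_i$ becomes $\sqrt{\Sigma_i}\,\gamma_i$, and $b_i$ becomes
$\sqrt{\Sigma_i}\,D_i\gamma_i'$ plus a multiple of $\gamma_i$.

Let $\gamma_i''$ be the restriction of $\gamma_i'$ to the $n$-dimensional kernel
of $\gamma_1,\gamma_2$. In the limit we have
\[
\eta_i=\frac{D_i\,|\gamma_i''|}{\dist(\gamma_i,\F\gamma_{3-i})},\qquad
|u_1u_2^*|=\frac{|\gamma_1''\gamma_2''^*|}{|\gamma_1''||\gamma_2''|},\qquad
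|w_1^*w_2|=\frac{|\gamma_1\gamma_2^*|}{|\gamma_1||\gamma_2|}.
\]
As $n\to\infty$, the last two expressions tend to $0$ in probability, and the
first tends to $D_i$ in $L^2$. By (\ref{ui}), $\eta_1^2$ is uniformly integrable
as $m\to\infty$. It remains to show that $\E D_1^2=\sigma^2$. We have
$D_1^2=\partial_\lambda\partial_{\bar\lambda}\log\Sigma_1$, and $\Sigma_1$ has the
law of $(1+|\lambda|^\alpha)^{2/\alpha}s_1$. The derivatives of $\log\Sigma_1$
are bounded away from $\lambda=0$, so
\[
\E D_1^2=\frac2\alpha\,\partial_\lambda\partial_{\bar\lambda}
\log(1+|\lambda|^\alpha)=\pi\rho(\lambda).\qedhere
\]
\end{proof}

Concavity now gives the second evaluation of $\mathcal J$, an upper bound with the
exact constant.

\begin{lemma}\label{upper}
We have $\E\mathcal J(R)\le\sigma^2R^2+o(1)$ and
$\E\hs T^2\le\frac Nm\,\E\eta_1^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{concave} with $\mu$ the law of $a_1$ and $\nu$ the law of
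$a_1-\zeta b_1/\sqrt m$. It gives $\Phi(N)-\Phi(0)\le N(\Phi(1)-\Phi(0))$.
Averaging over $|\zeta|=R$, we find
\begin{equation}\label{onerow}
\E\mathcal J(R)\le N\,\E\,h(R/\sqrt m),\qquad
h(r)=\Bigl\langle\log\frac{|\tilde a-\zeta\tilde b|^2}{|\tilde a|^2}
\Bigr\rangle_r .
\end{equation}
Subharmonicity and Jensen's inequality give $0\le h(r)\le r^2\chi^2$. By Taylor
expansion, $h(r)/r^2\to\eta_1^2$ as $r\to0$, uniformly for bounded $\chi$. With
(\ref{ui}) and Lemma~\ref{tworows}, this proves the first assertion.

For the second, fix $m$ and $n$. By (\ref{jensen}),
$\mathcal J(R)\ge\log\det(1+R^2T^*T)$. Insert this in (\ref{onerow}), divide by
$R^2$ and let $R\to0$. Use Fatou's lemma on the left and dominated convergence on
the right.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{motion}]
Given $M$, the $Y_i$ are independent. Write $\bar Y_i=\E[Y_i\,|\,M]$ and
$\bar T=\E[T\,|\,M]$. Since $a_1U=0$, Lemma~\ref{scalar}(b) gives
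$\bar Y_1=(M^+e_1)(\psi(a_1)U)$, with $\psi$ applied to each entry. Thus
$\hs{\bar Y_1}\le|\psi(a_1)U'|/|\tilde a|$.

The entries of $\psi(a_1)$ are i.i.d.\ and symmetric, with tails of smaller order
than $r^{-\alpha}$. Their characteristic function $\phi_\psi$ therefore satisfies
$(1-\phi_\psi(t))/|t|^\alpha\to0$ as $t\to0$. Let $\theta'=|U'e_1|_\alpha$. As
$m\to\infty$, (\ref{theta}) shows that $\psi(a_1)U'/\theta'\to0$ in probability.
By Corollary~\ref{rows}, $\tilde a/\theta'$ converges in law to a vector which is
almost surely nonzero. So $\bar Y_1\to0$ in probability, and in $L^2$ by
(\ref{ui}).

This alone does not control $\bar T$, which is $m^{-1/2}$ times a sum of $N$ such
terms. However, Lemma~\ref{upper} and conditional independence give
\begin{equation}\label{drift}
\E\hs{\bar T}^2=\E\hs T^2-\frac Nm\,\E\hs{Y_1-\bar Y_1}^2
\le\frac Nm\,\E\hs{\bar Y_1}^2=o(1).
\end{equation}

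Put $Y_i'=\eta_i'w_iu_i$, $\hat Y_i=Y_i'-\E[Y_i'\,|\,M]$ and
$\hat T=m^{-1/2}\sum_i\hat Y_i$. By (\ref{drift}), conditional independence and
Lemma~\ref{tworows},
\[
\E\hs{T-\hat T}^2=o(1),\qquad \E\hs{\hat Y_1-Y_1'}^2=o(1),\qquad
\E\hs{\hat T}^2=\sigma^2+o(1).
\]
The $\hat Y_i$ are bounded by $2/|\lambda|$, and are conditionally independent and
centered. In a fourth moment of $\hat T$, only the terms with two pairs of equal
indices contribute, up to $O(1/m)$. In these we may replace $\hat Y_i$ by $Y_i'$,
with error $o(1)$. All three pairings in $\tr(\hat T^*\hat T)^2$, and two of the
three in $\hs{\hat T}^4$, contain a negligible factor $|w_1^*w_2|$ or
$|u_1u_2^*|$. Hence
\[
\E\tr(\hat T^*\hat T)^2=o(1),\qquad
\E\hs{\hat T}^4=\E(\eta_1'\eta_2')^2+o(1)=\sigma^4+o(1).
\]
This proves that $\op T$ and $\hs T-\sigma$ are negligible.

For positive semidefinite $\Lambda$ we have $\det(1+\Lambda)\ge1+\tr\Lambda$ and
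$\log\det(1+\Lambda)\ge\tr\Lambda/(1+\op\Lambda)$. So (\ref{jensen}) implies
\[
\mathcal J(R)\ge\frac{R^2\hs T^2}{1+R^2\op T^2}
+\log\Bigl(1+\frac{\langle\hs\Delta^2\rangle_R}{1+R^2\op T^2}\Bigr).
\]
Both terms are nonnegative. The first differs negligibly from $\sigma^2R^2$, while
$\E\mathcal J(R)\le\sigma^2R^2+o(1)$. Therefore the second term has expectation
$o(1)$, and $\langle\hs\Delta^2\rangle_R$ is negligible.

Apply this with $2R$ in place of $R$. By Cauchy's formula,
$\sup_{|\zeta|\le R}\hs{\Delta(\zeta)}$ is negligible. Multiplying the basis of
Lemma~\ref{identity} on the right by $(1+U^*\Delta)^{-1}$, we obtain $U+W$ with
\[
W=\bigl(\zeta T+(1-UU^*)\Delta\bigr)(1+U^*\Delta)^{-1}.
\]
This function has the required properties.
\end{proof}

\section{The last $n$ equations and the proof of universality}

Fix $R$. Let $\mathcal G$ be the event that $W$ exists and $\op{W}\le1$ on
$|\zeta|\le R$. It depends only on the first $N$ rows, and has probability
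$1-o(1)$. Set $W=0$ off $\mathcal G$, and write from now on $V=U+W$. Let
$A(\zeta)$ consist of the last $n$ rows of $X-(\lambda+\zeta/\sqrt m)B$. By
(\ref{smith}), the determinant of this $m\times m$ matrix is a constant times
$\det(AP)$. So on $\mathcal G$ the points $\sqrt m(\lambda_j-\lambda)$ in the disc
$|\zeta|<R$ are exactly the zeros, with multiplicity, of
\begin{equation}\label{F}
F(\zeta)=\frac{\det A(\zeta)V(\zeta)}{\det A(0)U}\,.
\end{equation}
Let $G$ be an independent $n\times m$ standard Gaussian matrix over $\F$, and let
$F_G$ be defined by (\ref{F}) with $G$ in place of $A$. We compare $F$ with $F_G$,
and $F_G$ with $\mathcal F_n$. Spaces of holomorphic functions carry the topology
of locally uniform convergence.

\begin{lemma}\label{replace}
Fix $n$. As $m\to\infty$, the laws of $F$ and $F_G$ on $|\zeta|<R$ are tight, and
along any subsequence on which both converge they have the same limit.
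\end{lemma}

\begin{proof}
Write $V=\sum_j V_j\zeta^j$, so that $\op{V_j}\le2R^{-j}$, and let
$\theta=|Ue_1|_\alpha$. Let $u$ be a finite $\F$-linear combination, with fixed
coefficients, of the columns of the $V_j$. For $\F=\R$, use their real and
imaginary parts. We claim that
\begin{equation}\label{claim}
|u|_\alpha/\theta-|u|\longrightarrow0\quad\hbox{in probability as }m\to\infty .
\end{equation}

Given $\epsilon>0$, take $n'>n$ and let $\tilde K(\zeta)\supset K(\zeta)$ be the
kernel of the first $m-n'$ rows. Apply Proposition~\ref{motion} with $n'$ in place
of $n$. If $n'$ and then $m$ are large, then with probability at least
$1-\epsilon$ every unit vector of every $\tilde K(\zeta)$, $|\zeta|\le R$, is
within $\epsilon$ of $\tilde K(0)$. The columns of $V(\zeta)$ lie in
$\tilde K(\zeta)$ on $\mathcal G$, and in $\tilde K(0)$ off $\mathcal G$. By
Cauchy's formula, $u=u'+u''$ with $u'\in\tilde K(0)\cap\F^m$ and
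$|u''|\le C\epsilon$, where $C$ does not depend on $n'$.

By (\ref{theta}), $|u''|_\alpha/\theta\le C\kappa(K)\epsilon$. Since
$Ue_1\in\tilde K(0)$, Proposition~\ref{euclid}(b) with $k=n'$ gives
$|u'|_\alpha/\theta-|u'|\to0$ in probability. Finally, $\kappa(K)$ is tight and
$|\cdot|_\alpha^{\min(\alpha,1)}$ is subadditive. This proves (\ref{claim}).

Consider the two matrix functions
\begin{equation}\label{two}
\theta^{-1}A(\zeta)V(\zeta)\qquad\hbox{and}\qquad
(1+|\lambda|^\alpha)^{1/\alpha}\,{\rm Diag}(\sqrt{s_1},\dots,\sqrt{s_n})\,GV(\zeta),
\end{equation}
where the $s_i$ are independent copies of $s$. If $\xi$ is one of the last $n$
rows of $X$ or $B$, and $R'<R$, then (\ref{theta}) and Lemma~\ref{uniform}(a) with
$k=1$ give
\[
\PP\bigl(|\xi V_j|/\theta>rR'^{-j}\ \big|\ V\bigr)
\le C\kappa(K)^\alpha r^{-\alpha}(R'/R)^{\alpha j}.
\]
Summing over $j$ shows that the first function in (\ref{two}) is tight, and that
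the terms $\zeta b_i/\sqrt m$ of $A(\zeta)$ vanish in the limit. The second
function is clearly tight.

By (\ref{cf}) and (\ref{claim}), the characteristic functions of any finite set of
Taylor coefficients of the two functions differ by a quantity tending to $0$. So
their subsequential limits agree. These limits are almost surely invertible at
$\zeta=0$. Take determinants and divide by the value at $0$. The scalar factors
of the rows cancel, and the lemma follows.
\end{proof}

The remaining step is Gaussian. Determinants built from the small singular values
of one matrix and an independent Gaussian array also appear in \cite{Via}. The
orthogonal expansion in minors that we use is that of \cite{BCG}.

\begin{lemma}\label{gauss}
The functions $\mathcal F_n$ form a tight family. They can be coupled with $F_G$
so that $\sup_{|\zeta|\le R/4}|F_G(\zeta)-\mathcal F_n(\sigma\zeta)|$ is
negligible.
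\end{lemma}

\begin{proof}
Condition on the first $N$ rows. Since $U^*W=0$, the matrix $G_0=GU$ is
independent of $GW$. So $F_G$ has the law of $\Theta(W(\zeta)G_0^{-1})$, where
\[
\Theta(\Xi)=\det(1+G'\Xi)
\]
and $G'$ is an $n\times m$ standard Gaussian matrix independent of everything
else.

Write $\Gamma=G_0^{-1}/\sqrt n=OSO'$, where $S$ is diagonal with decreasing
positive entries, and $O,O'$ are independent Haar matrices independent of $S$.
Let $S_k$ retain the first $k$ entries of $S$. The variable $\op S$ is tight,
because $\sqrt n$ times the least singular value of $G_0$ has a positive limit in
law \cite{Ede}. If $G_0'$ is $G_0$ with $k\ge2$ rows removed, then interlacing and
the mean of an inverse Wishart matrix give
\begin{equation}\label{tail}
\E\hs{S-S_k}^2\le\frac1n\,\E\tr(G_0'G_0'^*)^{-1}\le\frac1{k-1}\,.
\end{equation}

We first approximate the argument of $\Theta$. For every fixed $m\times n$ matrix
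$Y$ and diagonal $S'$, averaging over $O$ gives
\begin{equation}\label{haar}
\E_O\hs{\sqrt n\,YOS'}^2=\hs Y^2\,\hs{S'}^2 .
\end{equation}
The entries of $nO^*T^*TO$ have means $\hs T^2\delta_{ij}$ and variances at most
$C\tr(T^*T)^2$, which is negligible. So, for fixed $k$, the first $k$ columns of
$\sqrt n\,TO$ differ negligibly from $\sigma$ times an orthonormal system in
$\F^m$. Complete this system to an isometry $\Omega_0:\F^n\to\F^m$. By
(\ref{tail}) and (\ref{haar}), the other columns contribute $O(k^{-1/2})$ in
probability to $\hs{\sqrt n\,TOS-\sigma\Omega_0S}$. This norm equals
$\hs{TG_0^{-1}-\sigma\Omega_0O^*\Gamma}$. As $k$ is arbitrary, an isometry
$\Omega:\F^n\to\F^m$ which minimizes $\hs{TG_0^{-1}-\sigma\Omega\Gamma}$ makes it
negligible.

Now apply (\ref{haar}) with $Y=W(\zeta)-\zeta T$ and $S'=S$, average over
$|\zeta|=R$, and use Cauchy's formula. We conclude that
\begin{equation}\label{close}
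\sup_{|\zeta|\le R/2}\hs{W(\zeta)G_0^{-1}-\sigma\zeta\,\Omega\Gamma}
\quad\hbox{is negligible.}
\end{equation}
The isometry $\Omega$ does not depend on $G'$. Hence $G_1=G'\Omega$ is a standard
Gaussian matrix independent of $G_0$, and
$\Theta(\sigma\zeta\,\Omega\Gamma)=\mathcal F_n(\sigma\zeta)$.

It remains to show that $\Theta$ is continuous, uniformly in the dimensions. By
the Cauchy--Binet formula, $\Theta(\Xi)=\sum_{|I|=|J|}\det G'_{IJ}\det\Xi_{JI}$.
Distinct minors of $G'$ are orthogonal, and a minor of order $l$ has second moment
$l!$. Thus, for every complex matrix $\Xi$,
\begin{equation}\label{minors}
\E_{G'}|\Theta(\Xi)|^2=\sum_l l!\sum_{|I|=|J|=l}|\det\Xi_{JI}|^2
=\int_0^\infty e^{-t}\det(1+t\,\Xi^*\Xi)\,dt .
\end{equation}

Given $\epsilon>0$, choose $k$ and $C_1$ so that, with probability at least
$1-\epsilon$ for every $n$, we have $\sigma R\op S\le C_1$ and
$\sigma R\hs{S-S_k}\le\frac14$. On this event let $|\zeta|\le R$, and let $\Xi$ be
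within Hilbert--Schmidt distance $\frac14$ of $\sigma\zeta\,\Omega\Gamma$. All
singular values of $\Xi$ are at most $C_1+1$, and the squares of those after the
$k$-th sum to at most $\frac14$. So (\ref{minors}) is at most
\[
C_2^2=\int_0^\infty e^{-3t/4}\bigl(1+t(C_1+1)^2\bigr)^k\,dt<\infty .
\]
The Schwarz lemma for $L^2$-valued functions, applied on the complex line through
the two matrices, gives
\[
\bigl(\E_{G'}|\Theta(\Xi)-\Theta(\sigma\zeta\,\Omega\Gamma)|^2\bigr)^{1/2}
\le8C_2\,\hs{\Xi-\sigma\zeta\,\Omega\Gamma}.
\]
Combine this with (\ref{close}), average over $|\zeta|=R/2$, and use Cauchy's
formula. This proves the second assertion. On the same event,
$\E_{G'}|\mathcal F_n(\sigma\zeta)|^2\le C_2^2$ for $|\zeta|\le R$. Since $R$ and
$\epsilon$ are arbitrary, Montel's theorem gives tightness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\varphi\ge0$ be continuous with compact support, and take $R$ so large that
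its support lies in $|z|<\sigma R/4$. Let $\mathcal L_m$ and $\mathcal L_n^G$ be
the expectations of $\exp(-\sum\varphi)$ for the process (\ref{process}) and for
the zeros of $\mathcal F_n$, respectively. By Hurwitz's theorem, the functional
\[
F\longmapsto\exp\Bigl(-\sum_{F(\zeta)=0}\varphi(\sigma\zeta)\Bigr)
\]
is bounded and continuous on the holomorphic functions on $|\zeta|<R/4$ with
$F(0)=1$. Hence (\ref{F}) and Lemmas~\ref{replace} and~\ref{gauss} give
\[
\lim_{n\to\infty}\limsup_{m\to\infty}|\mathcal L_m-\mathcal L_n^G|=0 .
\]
It follows that both sequences converge, to the same limit. The functions
$\mathcal F_n$ are tight and equal $1$ at the origin, so their zeros converge along
a subsequence to a point process ${\rm Gin}_\F$. The common limit is its Laplace
functional at $\varphi$. Convergence of the Laplace functionals for all $\varphi$
proves both assertions.
\end{proof}

\section{The global density and the eigenvectors: a spectral form of Girko's
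formula}

Girko's formula does not depend on the size of the system. For complex stable
entries the same is true of the mean eigenvalue density.

\begin{example}
Let the entries have the law (\ref{stable}). Then $X-zB$ has the law of
$(1+|z|^\alpha)^{1/\alpha}B$, and $\log|\det B|$ is integrable. Therefore
\[
\E\log|\det(Z-z)|=\frac m\alpha\log(1+|z|^\alpha).
\]
Taking the Laplacian, we see that the mean density of the eigenvalues is exactly
$m\rho$, for every $m$. (For $\alpha=2$ this computation appears in
\cite[Section~2.3]{CGX}.) In particular, the mean number of eigenvalues in
$|z|\le rm^{-1/\alpha}$ tends to $r^\alpha$. The origin thus has its own scale,
which is why it is left out of Theorem~\ref{main}.
\end{example}

For general entries, the global law is a consequence of the local one.

\begin{corollary}\label{global}
Let $\F=\C$, $0<\alpha<2$, and let $f$ be admissible. Then
$\frac1m\sum_j\delta_{\lambda_j}$ converges weakly, in probability, to the law with
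density $\rho$.
\end{corollary}

\begin{proof}
Let $\varphi\ge0$ be continuous with compact support in $\C\setminus\{0\}$. Let
$h\ge0$ be continuous, with compact support and integral $1$, and put
$S_m(\lambda)=\sum_jh(\sqrt m(\lambda_j-\lambda))$. By uniform continuity,
$\frac1m\sum_j\varphi(\lambda_j)-\int\varphi S_m$ tends to $0$, uniformly in the
eigenvalues.

By Theorem~\ref{main}, for each $\lambda\neq0$ the variable $S_m(\lambda)$
converges in law to a linear statistic of the Ginibre process. This statistic has
mean $\rho(\lambda)$. Its variance is at most $\rho(\lambda)\int h^2$, because the
process is determinantal with a Hermitian kernel. Since
$0\le(\rho-S_m)_+\le\rho$, bounded convergence gives
\[
\limsup_{m\to\infty}\E\Bigl(\int\varphi\rho-\frac1m\sum_j\varphi(\lambda_j)\Bigr)_+
\le\Bigl(\int h^2\Bigr)^{1/2}\int\varphi\sqrt\rho .
\]
We can make $\int h^2$ arbitrarily small, so the left side vanishes. By monotone
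approximation, it vanishes for every continuous $\varphi$ with $0\le\varphi\le1$.
Both measures have mass $1$, so applying this to $\varphi$ and to $1-\varphi$
completes the proof.
\end{proof}

Lastly, the eigenvectors of the eigenvalues in Theorem~\ref{main} do not localize.

\begin{corollary}\label{deloc}
Under the assumptions of Theorem~\ref{main}, fix $R$ and let $k_m/m\to0$. Consider
all unit vectors $v$ with $Zv=\lambda_jv$ and $|\lambda_j-\lambda|\le R/\sqrt m$,
and all sets $I$ of at most $k_m$ indices. The supremum of $\sum_{i\in I}|v_i|^2$
over these (taken to be $0$ if there is no such $v$) tends to $0$ in probability.
\end{corollary}

\begin{proof}
Such a vector lies in $K(\zeta)$ for some $|\zeta|\le R$. On $\mathcal G$ it is
therefore within $\sup_\zeta\op{W(\zeta)}$ of its projection $u$ onto $K(0)$, and
this distance is negligible by Proposition~\ref{motion}. By the Cauchy--Schwarz
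inequality, applied to the real and imaginary parts of $u$ if $\F=\R$,
\[
\sum_{i\in I}|u_i|^2\le(k_m/m)^{1/2}\kappa(K)^2 .
\]
Let $m\to\infty$, using Proposition~\ref{euclid}(a), and then $n\to\infty$.
\end{proof}

\end{document}
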